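# The Optimal Amount of Nonconstructivity in Language Learning from Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Stephan and Zeugmann measured the difficulty of a language family by the length of a help-word which enables one machine to learn the members with index at most $n$ from positive data. We determine the optimal length for every learning type and every kind of family treated by them.

For indexed families, learning in the limit takes the inverse of the busy beaver function relative to the halting problem, up to an additive constant. Conservative learning takes exactly $\log n-1$ bits, and strong-monotonic learning exactly $2\log n-1$ bits. For recursively enumerable families, learning in the limit takes exactly $\log n-1$ bits, while the other two types take the relativized busy beaver function at $\log n\pm O(1)$ and $2\log n\pm O(1)$, respectively.

We also show that this explosion disappears in Gödel numberings. There, all recursively enumerable languages can be learned conservatively with $2\log n$ bits and strong-monotonically with $4\log n$ bits. In every optimal Gödel numbering both bounds are tight up to an additive constant.

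*Key words:* Inductive inference, nonconstructivity, advice, Kolmogorov complexity, Gödel numberings.

## 1. Introduction

An existence proof often yields an algorithm once finitely many facts are supplied from outside, and the number of bits to be supplied tells how far the proof is from being constructive. This point of view appears in the work of Bārzdiņš [4] on recursively enumerable sets and in the machines with advice of Karp and Lipton [14]. Freivalds [7] developed it into a general measure, the *amount of nonconstructivity*, and Freivalds and Zeugmann [8] applied it to the inference of recursive functions.

Jain, Stephan and Zeugmann [13] carried the measure over to Gold's [9] model of language learning. A family $(L_j)_{j\in\mathbb N}$ is fixed as hypothesis space. For each $n$ the learner obtains a binary help-word, with which it has to learn each of $L_0,\dots,L_n$ from every text. The help does not depend on the target. This distinguishes the model from learning with a bound on the size of a grammar for the target [10] and from learning with annotated examples [6]. It is closer to the synthesis of learners from descriptions of classes [3].

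The best bounds known to us are those of [13]. They leave three kinds of gaps. For learning indexed families in the limit, every unbounded nondecreasing recursive amount suffices and no constant does, but the true rate was not identified. For conservative and strong-monotonic learning of recursively enumerable (r.e.) families, no limiting recursive amount suffices, and no upper bound was given. In the remaining cases the additive constants were left open.

The present paper closes these gaps. Let $K$ be the halting problem. Let $\kappa(n)$ be the least Kolmogorov complexity of a number $m\ge n$, and let $\kappa^K(n)$ be the same quantity relative to $K$. Let $\mathrm{BB}(k)$ be the largest number of complexity at most $k$ relative to $K$. The worst-case amounts are as follows.

| Hypothesis space | Learning type | Known from [13] | This paper |
|---|---|---|---|
| indexed | in the limit | arbitrarily slow recursive growth | $\kappa^K(n)\pm O(1)$ |
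| indexed | conservative | $\log n-2$ to $\log n$ | $\log n-1$ |
| indexed | strong-monotonic | $2\log n-4$ to $2\log n$ | $2\log n-1$ |
| indexed, decidable inclusion | strong-monotonic | arbitrarily slow recursive growth | $\kappa(n)\pm O(1)$ |
| r.e. | in the limit | $\log n-2$ to $\log n$ | $\log n-1$ |
| r.e. | conservative | no limiting recursive bound | $\mathrm{BB}(\log n\pm O(1))$ |
| r.e. | strong-monotonic | no limiting recursive bound | $\mathrm{BB}(2\log n\pm O(1))$ |
| Gödel numbering | conservative | not treated | $2\log n\pm O(1)$ |
| Gödel numbering | strong-monotonic | not treated | $4\log n\pm O(1)$ |

In the three entries with an explicit constant, one bit less is not enough. In all other entries the lower bound holds for one fixed family, for every learner, and for all sufficiently large $n$.

The last two rows show a new effect. Learnability under constraints is known to depend on the hypothesis space [12, 17]. Here, passing to a Gödel numbering of *all* r.e. languages reduces an amount beyond every limiting recursive function to a logarithmic one (cf. Theorem 3.12). The coefficients $2$ and $4$ are twice those for indexed families, and they cannot be lowered (cf. Theorem 3.14).

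## 2. Preliminaries

For recursion theory we refer to Rogers [18]. Strings are identified with natural numbers, so languages are subsets of $\mathbb N$. We write $\subset$ for proper inclusion, $\langle\cdot,\cdot\rangle$ for a pairing function, and $L{\restriction}b$ for $\{x\in L\mid x<b\}$. As in [13], $\log n=\lfloor\log_2 n\rfloor+1$ and $\log 0=1$. Thus $n<2^{\log n}$.

A hypothesis space $\mathcal H=(L_j)_{j\in\mathbb N}$ is *indexed* if "$x\in L_j$" is decidable, and *r.e.* if this relation is recursively enumerable. For a Gödel numbering $\varphi$ we put $W_i=\mathrm{dom}(\varphi_i)$ and let $W_{i,s}\subseteq\{0,\dots,s-1\}$ be the part enumerated within $s$ steps. A Gödel numbering is *optimal* if every numbering can be translated into it by a linearly bounded recursive function. Such numberings exist (Schnorr [19]).

A *text* for $L$ is a map $t\colon\mathbb N\to\mathbb N\cup\{\#\}$ whose range, without the pause symbol $\#$, equals $L$. We put $t[s]=(t(0),\dots,t(s))$. The set of numbers occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$. A *learner* is a partial recursive map from finite sequences to indices.

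**Definition 2.1 (cf. [2, 9, 13]).** A learner $Q$ *learns $L$ in the limit* with respect to $\mathcal H$ if, for every text $t$ for $L$, all values $Q(t[s])$ are defined and converge to some $j$ with $L_j=L$. It learns $L$

(A) *conservatively* if, in addition, $Q(t[s])=j\ne Q(t[s+1])$ always implies $\mathrm{content}(t[s+1])\not\subseteq L_j$;

(B) *strong-monotonically* if, in addition, always $L_{Q(t[s])}\subseteq L_{Q(t[s+1])}$.

We abbreviate the three types by Lim, Consv and Smon. An *inductive inference machine* (IIM) $M$ takes a help-word $w\in\{0,1\}^*$ as a second input, and $M^w$ denotes the resulting learner. Let $M_0,M_1,\dots$ be an effective list of all IIMs.

**Definition 2.2 (cf. [13]).** For a learning type $I$, let $\mathrm{nc}^I_M(n)$ be the least length of a word $w$ such that $M^w$ learns each of $L_0,\dots,L_n$ in the sense $I$ with respect to $\mathcal H$. The value is $\infty$ if there is no such word. We say that $M$ *has nonconstructivity $d$* if $\mathrm{nc}^I_M(n)\le d(n)$ for all $n$.

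We do not require $d$ to be recursive. Upper bounds for $\mathcal H$ apply to every class contained in $\mathcal H$. Our lower bounds use the following standard observation.

**Lemma 2.3.** *Let $Q(\sigma)=j$ and $\mathrm{content}(\sigma)\subseteq L$. If $L\subset L_j$, then $Q$ does not learn $L$ conservatively. If $L_j\not\subseteq L$, then $Q$ does not learn $L$ strong-monotonically.*

*Proof.* Extend $\sigma$ to a text for $L$. In the first case $j$ may never be abandoned. In the second case every later conjecture must contain $L_j$. □

For an oracle $X\in\{\emptyset,K\}$, fix an optimal partial $X$-recursive map $U^X\colon\{0,1\}^*\to\mathbb N$ and let $C^X(m)=\min\{|p|\mid U^X(p)=m\}$. Optimality means that $C^X(F(w))\le|w|+O(1)$ for every partial $X$-recursive $F$. We put
$$\kappa^X(n)=\min\{C^X(m)\mid m\ge n\},\qquad \mathrm{BB}(k)=\max\{m\mid C^K(m)\le k\},$$
where $\max\emptyset=0$, and write $\kappa=\kappa^\emptyset$. See [1] for this form of the busy beaver function.

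By the limit lemma, every partial $K$-recursive $F$ has an *approximation* $F_s(x)$, total recursive in $(s,x)$, which equals $F(x)$ for almost all $s$ whenever $F(x)$ is defined. If the values of $F$ have a prescribed decidable format, we may assume that the approximations have it too.

## 3. Results

We treat indexed families, r.e. families and Gödel numberings in turn. Constants hidden in $O(1)$ may depend on the family and the machine, but not on $n$.

### 3.1. Nonconstructive Learning of Indexable Classes

Following Angluin [2], we say that $L_k$ *has no tell-tale* if for every finite $D\subseteq L_k$ there is a $j$ with $D\subseteq L_j\subset L_k$. For example, every indexing of the regular languages has such a member.

**Theorem 3.1.** *Let $\mathcal H$ be indexed.*

(a) *There is an IIM $M$ with $\mathrm{nc}^{\rm Lim}_M(n)\le\kappa^K(n)$ for all $n$.*

(b) *If some member of $\mathcal H$ has no tell-tale, then every IIM $M$ satisfies $\mathrm{nc}^{\rm Lim}_M(n)\ge\kappa^K(n)-O(1)$.*

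*Proof.* (a) On input $t[s]$ and $w$, compute for every $i\le U^K_s(w)$ the largest $b\le s$ with $L_i{\restriction}b=\mathrm{content}(t[s]){\restriction}b$. Output the least $i$ for which this value is maximal.

Suppose that $U^K(w)=u\ge n$ and that $t$ is a text for $L\in\{L_0,\dots,L_n\}$. Choose $b_0$ such that every $L_i\ne L$ with $i\le u$ differs from $L$ below $b_0$. For large $s$, all indices $i\le u$ of $L$ obtain the same value, which is at least $b_0$, and the other indices obtain smaller values. So $M^w$ converges to the least index of $L$.

(b) Let $L_k$ have no tell-tale. Call $\sigma$ *stable for $w$* if $\mathrm{content}(\sigma)\subseteq L_k$, the value $M^w(\sigma)$ is defined, and no extension of $\sigma$ with content in $L_k$ makes $M^w$ output a different value. This property is decidable in $K$. Let $F(w)$ be the second component of the first pair $(\sigma,j)$ such that $\sigma$ is stable for $w$ and $\mathrm{content}(\sigma)\subseteq L_j\subset L_k$. Then $F$ is partial $K$-recursive.

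Let $n\ge k$, and let $M^w$ learn $L_0,\dots,L_n$. A stable sequence exists, since otherwise one could build a text for $L_k$ with infinitely many mind changes. This is the locking argument of Blum and Blum [5]. Hence a pair $(\sigma,j)$ is found.

By stability, $M^w(\sigma)$ is an index of $L_k$, and $M^w$ outputs no other value after $\sigma$ on a text for $L_j$ which starts with $\sigma$. Thus $L_j$ is not learned, and $j>n$. Therefore $\kappa^K(n)\le C^K(F(w))\le|w|+O(1)$. □

Let $f$ be unbounded, nondecreasing and limiting recursive. From $f(n)$ the oracle $K$ computes a number larger than $n$, so $\kappa^K(n)\le\log f(n)+O(1)$. Hence the single machine in (a) eventually improves on each of the bounds of [13, Theorem 3.1].

For the other learning types we separate the finite information which a learner needs from the cost of describing it.

**Definition 3.2.** A *table* of $\mathcal H$ is a tuple $(b;T_0,\dots,T_u)$ with $T_i=L_i{\restriction}b$. It *isolates* a language with least index $i$ if $i\le u$ and $T_j\ne T_i$ for all $j<i$. It is *faithful* if $T_i\subseteq T_j$ implies $L_i\subseteq L_j$ for all $i,j\in\{1,\dots,u\}$.

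**Lemma 3.3.** *From a table of any family $\mathcal H$ one can effectively construct*

(a) *a learner which conservatively learns every language isolated by the table;*

(b) *a learner which strong-monotonically learns $L_0,\dots,L_u$, provided that the table is faithful and $L_0=\emptyset$.*

*Proof.* Let $E$ denote the set of data below $b$ seen so far.

(a) At the start, and whenever the current hypothesis $j$ satisfies $E\not\subseteq T_j$, output the least index whose entry is inclusion-minimal among the entries containing $E$. Otherwise keep the hypothesis. This is conservative, and it converges because $E$ changes only finitely often.

Let $i$ be the least index of the target and $j$ the final hypothesis. Then $T_i\subseteq T_j$. Since $T_i$ contained $E$ when $j$ was chosen, minimality gives $T_j=T_i$ and $j\le i$. By isolation, $j=i$.

(b) Start with the hypothesis $0$. If at least one number has been seen and $E=T_j$ for some $j\in\{1,\dots,u\}$, output the least such $j$. Otherwise keep the hypothesis. The empty language is learned. On a text for a nonempty $L_i$, the set $E$ increases to $T_i$. By faithfulness, the conjectured languages increase and the last one is $L_i$. □

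The next lemma refines the counting arguments of [8, 13]. In (a) we name the last element to be enumerated, a device familiar from the complexity of r.e. sets (cf. [4]). The same element also supplies a bound on $n$. In (b) we bound the length of a chain of preorders, instead of counting all non-inclusions.

**Lemma 3.4.** *Let "$x\in L_j$" be decidable in $X$. There are partial $X$-recursive maps $F$ and $G$ such that, for every $n$,*

(a) *$F$ maps some word of length at most $\log n-1$ to a table isolating each of $L_0,\dots,L_n$;*

(b) *$G$ maps some word of length $2\log n-1$ to a faithful table with $u\ge n$.*

*Proof.* (a) If $\mathcal H$ contains only finitely many languages, one table isolates them all, and $F$ can be constant. So assume that there are infinitely many.

Let $f(i)$ be the least $b$ such that $L_i{\restriction}b\ne L_j{\restriction}b$ for all $j<i$. Then $f$ is partial $X$-recursive, $f(0)=0$, and $f(i)$ is defined exactly if $i$ is the least index of its language. At most $2^b$ indices satisfy $f(i)\le b$, so $f$ is unbounded. If $f(1)$ is undefined, we redefine it as $0$.

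On input $w$, let $k$ be the number with binary expansion $1w$. Compute $b=f(k)$, find by dovetailing some $u$ with $f(u)>b$, and output the table with parameters $b$ and $u$.

Given $n$, choose $k\in\mathrm{dom}(f)$ with $1\le k\le\max\{n,1\}$ and $f(k)$ maximal. The corresponding word has length $\log k-1\le\log n-1$. Every $i\le n$ in $\mathrm{dom}(f)$ satisfies $f(i)\le b$. Hence $u>n$, and the table isolates $L_0,\dots,L_n$.

(b) Put $q=\log n$ and $u=2^q-1$. Call $i\in\{1,\dots,u\}$ a *representative at $b$* if $L_j{\restriction}b\ne L_i{\restriction}b$ whenever $1\le j<i$. Let $\Phi(b)$ be the number of representatives plus the number of unordered pairs of representatives whose restrictions to $b$ are incomparable. Representatives and incomparable pairs persist when $b$ grows. Thus $\Phi$ is nondecreasing, and
$$\Phi(b)\le u(u+1)/2<2^{2q-1}.$$
The word is the final value of $\Phi$, written with $2q-1$ bits. The map $G$ reads $q$ from its length, finds the least $b$ attaining this value, and outputs the table with parameters $b$ and $u$.

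No representative is added beyond $b$, so restrictions which are equal at $b$ stay equal. No incomparable pair is added either, so a proper inclusion at $b$ remains an inclusion, necessarily in the same direction. Hence the table is faithful. □

**Theorem 3.5.** *Every indexed $\mathcal H$ can be learned conservatively with nonconstructivity $\log n-1$. If $L_0=\emptyset$, it can be learned strong-monotonically with nonconstructivity $2\log n-1$.*

*Proof.* Compute the table of Lemma 3.4 with $X=\emptyset$ and apply Lemma 3.3. □

The assumption $L_0=\emptyset$ is also made in [13, Theorem 3.4]. The first bound is exact, since the proof of [13, Theorem 3.3] gives an indexed family which cannot be learned conservatively with nonconstructivity $\log n-2$. To show that the second bound is exact, we diagonalize at two values of $n$ simultaneously, so that many steps defeat two help-words at once.

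**Theorem 3.6.** *There is an indexed $\mathcal H$ with $L_0=\emptyset$ which cannot be learned strong-monotonically with nonconstructivity $2\log n-2$.*

*Proof.* To defeat $M_e$, put $m=32^e$ and $N=16m=2^q$, and use the block $J=\{m,\dots,2N-1\}$. These blocks partition the positive integers. Indices in $J$ below $N$ are *low*, and the others are *high*.

Words of length at most $2q$ are *admissible*, and those of length at most $2q-2$ are *short*. These are the words allowed for $n=2N-1$ and $n=N-1$, respectively. There are fewer than $512m^2$ admissible words and fewer than $128m^2$ short ones.

We construct a shrinking recursive sequence of partial orders $\preceq_s$ on $J$, where $i\preceq_0j$ iff $i\ge j$, and put
$$L_j=\{\langle i,s\rangle\mid i\in J,\ i\preceq_s j\}.$$
This gives an indexed family. By antisymmetry of $\preceq_0$, each language has only one index.

A word $w$ *has named $i$ by stage $s$* if $M_e^w(\sigma)$ outputs $i$ within $s$ steps for some $\sigma$ of code at most $s$ whose content lies in $\{\langle h,r\rangle\in L_i\mid r\le s\}$. A *covering pair* is a pair $i\prec_s j$ with no element strictly between its members. Deleting a covering pair leaves a partial order. Initially all words are unmarked.

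**Stage $s$.** Let $w$ be the first unmarked admissible word which has named all of $J$. Let $v$ be the first unmarked short word which has named all low indices. Obtain $\preceq_{s+1}$ from $\preceq_s$ as follows, making no change if no instruction applies.

(A) Suppose that two different low indices are comparable and that $v$ and $w$ exist.

- (A1) If $w$ is short, delete a covering pair $i\prec_s j$ with $i$ high and $j$ low, and mark $w$.
- (A2) Otherwise, delete a covering pair of low indices, and mark both $v$ and $w$.

(B) Suppose that no two different low indices are comparable. If $w$ exists and a covering pair is left, delete one such pair and mark $w$.

The pair required in (A2) exists because everything above a low index is low. For (A1), there are initially $16m\cdot15m=240m^2$ relations from a high to a low index. Instruction (A1) is executed fewer than $128m^2$ times, and (B) never precedes (A). So one such relation remains. Refining it to a chain of covering pairs gives the required pair.

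Suppose that $i\prec_s j$ is deleted at stage $s$. Every word marked at this stage has output $i$ on some $\sigma$ as above. If $\langle h,r\rangle$ occurs in $\sigma$, then $h\preceq_r i\preceq_r j$, so $\mathrm{content}(\sigma)\subseteq L_j$. However, $\langle i,s+1\rangle\in L_i\setminus L_j$. By Lemma 2.3, the marked word fails on $L_j$. In particular, every word marked in (A) fails on a language with low index.

Now assume that $M_e$ has nonconstructivity $2\log n-2$. A correct word for $2N-1$ is never marked and eventually names all of $J$. A correct word for $N-1$ is short, is never marked in (A), and eventually names all low indices. Consequently, all strict relations are eventually deleted.

Each deletion marks a new word, and each deletion between low indices marks two. The number of marked words is therefore
$$\binom{31m}{2}+\binom{15m}{2}\ge465m^2+105m^2>512m^2,$$
a contradiction. □

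If inclusion is decidable, as it is for finite automata, then arbitrarily slow recursive growth suffices for strong-monotonic learning [13, Theorem 3.6]. The optimal rate is the unrelativized counterpart of the one in Theorem 3.1.

**Theorem 3.7.** *Let $\mathcal H$ be indexed, let "$L_i\subseteq L_j$" be decidable, let $L_0=\emptyset$, and let $I\in\{\mathrm{Consv},\mathrm{Smon}\}$. Some IIM $M$ satisfies $\mathrm{nc}^I_M(n)\le\kappa(n)$ for all $n$. If a member of $\mathcal H$ has no tell-tale, then every IIM $M$ satisfies $\mathrm{nc}^I_M(n)\ge\kappa(n)-O(1)$.*

*Proof.* Given $w$, compute $u=U^\emptyset(w)$ and find $b$ such that every non-inclusion among $L_0,\dots,L_u$ has a witness below $b$. The resulting table is faithful and isolates all these languages. Lemma 3.3 gives the upper bound.

Let $L_k$ have no tell-tale. Given $w$, search effectively for $(\sigma,j)$ with $L_{M^w(\sigma)}=L_k$ and $\mathrm{content}(\sigma)\subseteq L_j\subset L_k$. If $w$ is correct for some $n\ge k$, the search succeeds, and $j>n$ by Lemma 2.3. Thus $\kappa(n)\le|w|+O(1)$. □

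### 3.2. Nonconstructive Learning of Recursively Enumerable Classes

Membership in an r.e. family is decidable in $K$. A learner without further constraints can afford to approximate its table.

**Theorem 3.8.** *Every r.e. family can be learned in the limit with nonconstructivity $\log n-1$.*

*Proof.* Take $F$ from Lemma 3.4 with $X=K$. On input $t[s]$ and $w$, let $F_s(w)=(b;T_0,\dots,T_u)$. Output the least $i$ with $T_i=\mathrm{content}(t[s]){\restriction}b$, and output $0$ if there is none. If $F(w)$ isolates the target, this converges to its least index. □

The bound is exact, since $\log n-2$ is insufficient for some r.e. family [13, Theorem 3.9]. A constrained learner may be unable to withdraw a conjecture based on a wrong table, so we give it the table itself.

**Theorem 3.9.** *Every r.e. family can be learned conservatively with nonconstructivity $\mathrm{BB}(\log n+O(1))$. If $L_0=\emptyset$, it can be learned strong-monotonically with nonconstructivity $\mathrm{BB}(2\log n+O(1))$.*

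*Proof.* By Lemma 3.4 with $X=K$, suitable tables have code numbers of $C^K$-complexity at most $\log n+O(1)$ and $2\log n+O(1)$, respectively. Use the code number, written in unary, as help-word and apply Lemma 3.3. □

This method turns out to be optimal. To show it, we introduce a device which is used again in Section 3.3.

A *test* consists of an infinite recursive set $A=\{a_0<a_1<\cdots\}$, a language $B$, and a counter. The counter starts at $0$ and may be raised by an effective construction. If $\ell\le\infty$ is its final value, then
$$B\cap A=\{a_x\mid x\le\ell\}.$$
The *text of the test* is $t_A=a_0,a_1,\dots$. We combine tests in two ways. Each uses $2m$ languages $A_1,\dots,A_m,B_1,\dots,B_m$, where $m\ge2$ and the $A_x$ are pairwise disjoint.

- In a *row* of size $m$ we have $B_x\subseteq A_x$, and the $m$ pairs $(A_x,B_x)$ are tests.
- In a *grid* of size $m$ we have $B_y\subseteq\bigcup_xA_x$, and all $m^2$ pairs $(A_x,B_y)$ are tests.

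Each test has its own counter. A learner is *successful* on a row if it learns all its languages conservatively, and on a grid if it learns all its languages strong-monotonically. By Definition 2.1 and Lemma 2.3, a successful learner has the following properties on each test.

(T1) It is defined on all initial segments of $t_A$ and converges to an index of $A$.

(T2) If the final value $\ell$ is finite and $z\le\ell$, then its conjecture on $t_A[z]$ does not contain all of $a_0,\dots,a_{\ell+1}$.

The *standard arrangement* contains, for every $e\ge0$ and $k\ge2$, one row and one grid of size $2^k$. All the sets $A$ in it are pairwise disjoint and uniformly recursive. The $2^{k+2}$ languages belonging to $(e,k)$ receive the indices
$$2^e\bigl(2(2^{k+2}+x)+1\bigr)<2^{e+k+4},\qquad 0\le x<2^{k+2}.\tag{1}$$
These indices are different for different triples $(e,k,x)$. All other indices, including $0$, denote $\emptyset$. Every effective way of raising the counters makes the arrangement an r.e. family.

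**Theorem 3.10.** *There is an r.e. family with $L_0=\emptyset$ such that for every IIM $M$ there is a constant $c$ with*
$$\mathrm{nc}^{\rm Consv}_M(n)>\mathrm{BB}(\log n-c)\quad\text{and}\quad\mathrm{nc}^{\rm Smon}_M(n)>\mathrm{BB}(2\log n-c)$$
*for all sufficiently large $n$.*

*Proof.* We use the standard arrangement. In the row for $(e,k)$, assign a separate test to each program $p$ with $|p|<k$. In the grid, do the same for each $p$ with $|p|<2k$.

Consider a test $(A,B)$ assigned to $p$, and let $i$ be the index given to $A$ in (1). Whenever a word $w$ is first seen to satisfy $|w|\le U^K_s(p)$ for some $s$, start a search for one $z$ with $M_e^w(t_A[z])=i$. If the search succeeds, raise the counter to at least $z$.

Suppose that $U^K(p)$ is defined. Then its approximations are bounded, only finitely many searches are started, and the counter has a finite final value. Moreover, $i$ is the only index of $A$. In a row this holds because $B$ is finite, and in a grid because each $B_y$ meets every $A_x$.

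If $|w|\le U^K(p)$ and $M_e^w$ were successful, then the search for $w$ would succeed by (T1). This would contradict (T2).

Hence, for large $k$, success on the row requires $|w|>\mathrm{BB}(k-1)$, and success on the grid requires $|w|>\mathrm{BB}(2k-1)$. For $k=\log n-e-5$, all indices in (1) are at most $n$. The theorem follows. □

For a limiting recursive $h$, the number $\max\{h(n)\mid n<2^q\}$ has $C^K$-complexity at most $\log q+O(1)$. Thus $\mathrm{BB}(\log n-c)\ge h(n)$ for almost all $n$. So one family defeats all limiting recursive bounds at almost all $n$, whereas the family in [13, Theorem 3.11] is built for a given bound.

### 3.3. Nonconstructive Learning in Gödel Numberings

We now take $\mathcal H=(W_i)_{i\in\mathbb N}$ for a Gödel numbering $\varphi$. A learner can then design grammars which stop enumerating when the assumptions behind them turn out to be wrong. Such grammars are a standard tool in conservative learning (cf. [15, 16]).

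The elements already enumerated can still do harm. We show that this happens at few stages only, and we use the following colouring to avoid these stages.

**Lemma 3.11.** *Let $Z_0,Z_1,\dots$ be a recursive sequence of finite sets of size at most $P$, with $Z_s=Z$ for almost all $s$. Define*
$$\gamma(s)=\min\bigl(\mathbb N\setminus\{\gamma(r)\mid r\in Z_s,\ r<s\}\bigr).$$
*Then $\gamma$ is recursive and converges to some $\gamma^*\le P$, and $\gamma(r)\ne\gamma^*$ for all $r\in Z$.*

*Proof.* For large $s$, the excluded set is $\{\gamma(r)\mid r\in Z\}$. □

**Theorem 3.12.** *With respect to every Gödel numbering, the class of all r.e. languages can be learned*

(a) *conservatively with nonconstructivity $2\log n$;*

(b) *strong-monotonically with nonconstructivity $4\log n$.*

*Proof.* Put $q=\log n$. In both parts the machine reads $q$ from the length of the help-word.

(a) By Lemma 3.4 with $X=K$, there is a word $v$ with $|v|<q$ such that $F(v)$ isolates $W_0,\dots,W_n$. Write $\tau_s=F_s(v)$, let $s^*$ be the least stage from which $\tau_s$ is constant, and put
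$$Z=\{\,|W_j|\ \mid\ j<2^q,\ |W_j|<s^*\}.$$
The oracle $K$ finds $s^*$ and decides statements of the form "$|W_j|\ge x$". Hence $Z$ is the value of a partial $K$-recursive function at $(q,v)$. Apply Lemma 3.11 to its approximation with $P=2^q$.

The help-word encodes $(v,\gamma^*)$. There are at most $(2^q-1)(2^q+1)<2^{2q}$ possible pairs, so it can be written with exactly $2q$ bits. From it the machine can compute the sequences $\tau$ and $\gamma$.

Define
$$\mathrm{cap}(s)=\sup\{s'\ge s\mid \tau\text{ and }\gamma\text{ are constant on }\{s,\dots,s'\}\}\le\infty.$$
The relation $x\le\mathrm{cap}(s)$ is decidable.

For a finite set $D$, put $s=|D|$ and $\tau_s=(b;T_0,\dots,T_u)$. Call $D$ *active* if $\gamma(s)=\gamma^*$ and $D{\restriction}b=T_i$ for some $i$. In this case let $i$ be the least such index. We define an r.e. set $H(D)$ and specify when a finite $E\supseteq D$ *refutes* $D$.

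- If $D$ is not active, then $H(D)=D$, and $E$ refutes $D$ iff $E\ne D$.
- If $D$ is active, then $H(D)$ enumerates $D$ and afterwards the elements $x\ge b$ of $W_i$, one at a time. A new element is added only if the resulting cardinality is at most $\mathrm{cap}(s)$. Here $E$ refutes $D$ iff $|E|>\mathrm{cap}(s)$ or $E{\restriction}b\ne T_i$.

Refutation is decidable and implies $E\not\subseteq H(D)$.

The learner keeps a set $D$, initially $\mathrm{content}(t[0])$, and outputs a $\varphi$-index for $H(D)$ computed from $D$ and the help-word. Whenever the content seen so far refutes $D$, it replaces $D$ by that content. Thus the learner is conservative.

Let $L\in\{W_0,\dots,W_n\}$ be the target. Every replacement enlarges $D$, so there are only finitely many replacements if $L$ is finite. Suppose that $L$ is infinite and that there are infinitely many. Then eventually $D$ contains all elements of $L$ below the bound of $F(v)$, and both $\tau$ and $\gamma$ are constant from $|D|$ on. Such a $D$ is active and is never refuted, a contradiction. So there is a final set $D$.

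If the final $D$ is not active, then $L=D=H(D)$. If it is active, then, in the notation above,
$$s\le|L|\le\mathrm{cap}(s)\quad\text{and}\quad L{\restriction}b=T_i=D{\restriction}b.$$
We claim that $\tau_s=F(v)$. For infinite $L$ this follows from $\mathrm{cap}(s)=\infty$. For finite $L$ we have $\gamma(|L|)=\gamma(s)=\gamma^*$, so $|L|\notin Z$. Therefore $|L|\ge s^*$, and $\tau_s=\tau_{|L|}=F(v)$.

Since $F(v)$ isolates $L$, we obtain $W_i=L$. As $|L|\le\mathrm{cap}(s)$, no element is withheld, and $H(D)=L$.

(b) As in [13, Theorem 3.4], let $p$ be the number of pairs $(i,j)$ with $i,j<2^q$ and $W_i\not\subseteq W_j$. Then $p\le P$, where $P=2^q(2^q-1)$. For each such pair, let $z(i,j)$ be the largest $s$ with $W_{i,s}\subseteq W_j$. Let $Z$ be the set of these numbers.

Given $(q,p)$, the oracle $K$ can enumerate non-inclusions until all $p$ have appeared and then compute $Z$. Apply Lemma 3.11 to the resulting approximation. The help-word consists of $p$ and $\gamma^*$, each written with $2q$ bits.

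Call a set $Y$ *closed* if, for all $i<2^q$ and all $s$ with $\gamma(s)=\gamma^*$,
$$W_{i,s}\subseteq Y\ \Longrightarrow\ W_{i,s+1}\subseteq Y.\tag{2}$$
The least closed superset $\mathrm{cl}(D)$ of a finite set $D$ is r.e., uniformly in $D$ and the help-word, and it is monotone in $D$.

Every $W_j$ with $j<2^q$ is closed. Indeed, a violation of (2) would give $s=z(i,j)\in Z$, and hence $\gamma(s)\ne\gamma^*$.

Let $b_s$ be the least $r\le s$ such that $\gamma$ is constant on $\{r,\dots,s\}$. The sequence $(b_s)$ is nondecreasing and converges to some $b$. On input $t[s]$, output an index for $\mathrm{cl}(D)$, where
$$D=\mathrm{content}(t[s]){\restriction}b_s$$
and the index depends only on $D$ and the help-word. The sets $D$ increase, so the learner is strong-monotonic.

On a text for $W_i$ with $i<2^q$, the sets $D$ converge to $W_i{\restriction}b$. The closure of this set is contained in the closed set $W_i$. It also contains $W_{i,b}$, and (2) applies at every $s\ge b$, so it contains all of $W_i$. Hence the learner converges to an index of $W_i$. □

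In both parts, half of the help-word is spent on the colour. The next proposition shows that this doubling is unavoidable, since a linear number of tests defeats a quadratic number of learners. We postpone its proof.

**Proposition 3.13.** *Let a row or grid with at least $2r$ tests be given, together with a list of at most $r^2$ learners whose outputs are read as $\varphi$-indices. One can raise the counters, effectively in these data, so that none of the learners is successful.*

**Theorem 3.14.** *With respect to every optimal Gödel numbering, every IIM $M$ satisfies, for all $n$,*
$$\mathrm{nc}^{\rm Consv}_M(n)\ge2\log n-O(1)\quad\text{and}\quad\mathrm{nc}^{\rm Smon}_M(n)\ge4\log n-O(1).$$

*Proof.* We use the standard arrangement. The row for $(e,k)$ has $2^k$ tests. Apply Proposition 3.13 to it with $r=2^{k-1}$ and the learners $M_e^w$ with $|w|<2k-2$. The grid has $2^{2k}$ tests. Apply the proposition to it with $r=2^{2k-1}$ and the learners $M_e^w$ with $|w|<4k-2$.

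This defines an r.e. family. By (1) and the optimality of $\varphi$, there is a constant $d$ such that all languages belonging to $(e,k)$ have $\varphi$-indices at most $2^{e+k+d}$. For large $n$, take $k=\log n-e-d-1$. These languages then occur among $W_0,\dots,W_n$. So $M_e$ needs at least $2k-2$ bits for conservative learning and at least $4k-2$ bits for strong-monotonic learning. The finitely many remaining $n$ are absorbed by the constant. □

We now prove the proposition. The recursion resembles the team diagonalizations of [11, 20] and [13, Proposition 3.10], where each level disposes of one learner. Here the $r$ levels collect $r$ learners which all overgeneralize on the same data, and the levels are then used again.

*Proof of Proposition 3.13.* Choose distinct tests $S_1,\dots,S_r$ and $X_1,\dots,X_r$. Learners are distinguished by their positions in the list. A learner *overshoots at $z$* on a test $(A,B)$ if its conjecture on $t_A[z]$ is defined and contains $a_0,\dots,a_{z+1}$. This is an r.e. property.

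For a fixed test $X\in\{X_1,\dots,X_r\}$ we define procedures $\Pi_h(V,x)$ for $0\le h\le r$. Here $x\in\mathbb N$, and $V$ is a set of learners from the list, given by an r.e. index. If $\Pi_h(V,x)$ returns, its result is a pair $(z,G)$ such that
$$z\ge x,\quad G\subseteq V,\quad |G|=h,\quad\text{and all members of }G\text{ overshoot at }z\text{ on }X.\tag{3}$$

**Procedure $\Pi_0(V,x)$.** Return $(x,\emptyset)$.

**Procedure $\Pi_h(V,x)$ for $h\ge1$.** Let $t$ be the text of $S_h$. Dovetail Steps 1 and 2.

*Step 1.* For $y=x,x+1,\dots$ do the following. Raise the counter of $S_h$ by one and let $\ell_y$ be its new value. Put
$$V_y=\{Q\in V\mid Q(t[\ell_y])\text{ and }Q(t[\ell'])\text{ are defined and different for some }\ell'>\ell_y\}.$$
Call $\Pi_{h-1}(V_y,y)$ and wait for its result $(z_y,G_y)$.

*Step 2.* Search for a result $(z_y,G_y)$ of Step 1 and a learner $Q\in V\setminus G_y$ which overshoots at $z_y$ on $X$. If they are found, cancel Step 1 together with all its pending calls, and return $(z_y,G_y\cup\{Q\})$.

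Property (3) follows by induction on $h$.

**Main construction.** Let $V$ initially contain all learners in the list. For $g=1,\dots,r$, call $\Pi_r(V,0)$ with $X=X_g$. If the call returns $(z,G)$, set the counter of $X_g$ to $z$, remove $G$ from $V$, and proceed with the next $g$. The counter of $X_g$ is changed at no other time.

Suppose that a learner $Q^*$ in the list is successful on the languages produced by this construction.

*Claim.* Every call $\Pi_h(V,x)$ with $Q^*\in V$ eventually returns or is cancelled.

We use induction on $h$. The case $h=0$ is clear. Assume that a call with $h\ge1$ and $Q^*\in V$ runs forever. From its start on, no other call changes the counter of $S_h$.

*Case 1.* Some subcall $\Pi_{h-1}(V_y,y)$ never returns.

This subcall is never cancelled either, and $\ell_y$ is the final value of the counter of $S_h$. By (T2), $Q^*(t[\ell_y])$ is not an index of the language presented by $t$. By (T1), $Q^*$ changes its mind later on $t$. Thus $Q^*\in V_y$, contrary to the induction hypothesis.

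*Case 2.* All subcalls return.

Then $\ell_y$ tends to infinity. Since $Q^*$ converges on $t$, it belongs to only finitely many $V_y$, and hence to only finitely many $G_y$. By (T1) for the test $X$, it overshoots on $X$ at almost every $z$. Since $z_y\ge y$, the search in Step 2 succeeds, a contradiction. This proves the claim.

A learner removed in round $g$ of the main construction overshoots at the final value of the counter of $X_g$. By (T2), $Q^*$ is therefore never removed. The main calls are never cancelled, so by the claim all $r$ of them return. Together they remove $r^2$ different learners other than $Q^*$. This is impossible, since the list has at most $r^2$ members. □

## 4. Conclusions

We have determined the amount of nonconstructivity in each setting of [13]. The three logarithmic amounts are $\log n-1$, $2\log n-1$ and $\log n-1$. The amounts previously known only to be very small are $\kappa^K(n)$ and $\kappa(n)$, up to additive constants. Those known only to be very large are $\mathrm{BB}(\log n\pm O(1))$ and $\mathrm{BB}(2\log n\pm O(1))$.

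The very large amounts are caused by the prescribed hypothesis space. In every Gödel numbering, $2\log n$ bits suffice for conservative learning and $4\log n$ bits for strong-monotonic learning of all r.e. languages. In optimal Gödel numberings, only an additive constant can be saved.

All these results concern the worst case. Theorem 3.1 also settles every individual indexed family which has a member without tell-tale. We leave open which rates occur for indexed families in which all members have tell-tales that cannot be enumerated uniformly.

## References

[1] Mikhail Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170, 2017.

[2] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

[3] Ganesh Baliga, John Case, and Sanjay Jain. The synthesis of language learners. *Information and Computation*, 152(1):16–43, 1999.

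[4] Jānis M. Bārzdiņš. Complexity of programs to determine whether natural numbers not greater than n belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9:1251–1254, 1968.

[5] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[6] Moses Charikar, Jon Kleinberg, and Chirag Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026.

[7] Rūsiņš Freivalds. Amount of nonconstructivity in deterministic finite automata. *Theoretical Computer Science*, 411(38–39):3436–3443, 2010.

[8] Rūsiņš Freivalds and Thomas Zeugmann. On the amount of nonconstructivity in learning recursive functions. In *TAMC 2011*, volume 6648 of *Lecture Notes in Computer Science*, pages 332–343. Springer, 2011.

[9] E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

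[10] Sanjay Jain and Arun Sharma. Learning with the knowledge of an upper bound on program size. *Information and Computation*, 102(1):118–166, 1993.

[11] Sanjay Jain and Arun Sharma. Computational limits on team identification of languages. *Information and Computation*, 130:19–60, 1996.

[12] Sanjay Jain, Frank Stephan, and Nan Ye. Prescribed learning of indexed families. *Fundamenta Informaticae*, 83(1–2):159–175, 2008.

[13] Sanjay Jain, Frank Stephan, and Thomas Zeugmann. On the amount of nonconstructivity in learning formal languages from text. *Information and Computation*, 281:104668, 2021.

[14] Richard M. Karp and Richard J. Lipton. Turing machines that take advice. *L'Enseignement Mathématique*, 28:191–209, 1982.

[15] Efim Kinber and Frank Stephan. Language learning from texts: Mind changes, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

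[16] Timo Kötzing and Raphaela Palenta. A map of update constraints in inductive inference. arXiv:1404.7527, 2014.

[17] Steffen Lange and Thomas Zeugmann. Language learning in dependence on the space of hypotheses. In *Proceedings of the Sixth Annual ACM Conference on Computational Learning Theory*, pages 127–136. ACM Press, 1993.

[18] Hartley Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[19] Claus-Peter Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8(2):182–191, 1974.

[20] Carl H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29(4):1144–1165, 1982.
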